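\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}{\Large\bf Weighting after jackknifing in complex surveys}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
The jackknife empirical likelihood of Shang and Chen computes pseudo-values from an unweighted U-statistic and applies the survey weights afterwards. We ask whether any procedure that works in this order can be correct. If the form of the kernel is not used, the minimax error is Kish's loss from unequal weighting, which need not tend to zero. For the probability weighted moment, an explicit reweighting of the pseudo-values is exact. For the variance, the answer depends on the number $b$ of binary digits kept in each of the $n$ pseudo-values. Consistent estimation is possible if and only if $b\ge n-o(n)$, and root-$n$ estimation if and only if $b\ge n-O(\sqrt n)$. Below these thresholds we determine the minimax length of confidence intervals, including its constant, by an entropy formula that involves only the weights. The results hold for a wide class of designs that includes Rao--Sampford sampling.

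\medskip
\noindent{\bf MR Subject Classification}\quad 62D05, 62G09, 62C20

\section{Introduction}
Survey samples are usually drawn with unequal probabilities, and inference about the population must allow for the resulting weights. Empirical likelihood, due to Owen (1988) \cite{Owen}, was adapted to this setting by Chen and Sitter (1999) \cite{CS}, and Wu and Rao (2006) \cite{WR} derived confidence intervals from it. For independent data, Jing et al.\ (2009) \cite{Jing} handled U-statistics by applying empirical likelihood to the mean of their jackknife pseudo-values.

Shang and Chen (2023) \cite{SC} combined these ideas in a particular order. They jackknife the unweighted statistic and then treat the pseudo-values as an ordinary survey variable. This is attractive, because the pseudo-values can be computed once and analyzed with any set of weights. The usual survey jackknife works in the opposite order and deletes units from a statistic that is already weighted; see Berger and Skinner (2005) \cite{BS} and, recently, Iparragirre et al.\ (2026) \cite{ILB}. The order matters because each pseudo-value depends on the whole sample through a second-order term, which Overgaard et al.\ (2017) \cite{OPP} studied for independent data. We know of no earlier work on how much of the weighted statistic can be recovered from the unweighted pseudo-values.

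For the variance, this question leads to number partitioning. Mertens (1998) \cite{Mertens} predicted, and Borgs et al.\ (2001) \cite{BCP} proved, that $n$ random integers cease to have a balanced partition when they have about $n$ binary digits. K{\i}z{\i}lda\u{g} (2023) \cite{Kiz} found the same scale when a balanced partition is planted. Impagliazzo and Naor (1996) \cite{IN} used the related fact that a random subset sum with substantially fewer than $n$ digits is nearly uniform. Our threshold has the same origin. The new problem is to estimate a weighted functional of the hidden partition, uniformly over populations, when the partition itself cannot be recovered. Our lower bound uses the second moment method for Gaussian laws with a hidden direction, as in Diakonikolas et al.\ (2017) \cite{DKS} and Perry et al.\ (2018) \cite{PWBM}.

This article determines what weighting after jackknifing can achieve for an unspecified kernel of degree two and for both examples of \cite{SC}. Section 2 formulates the problem. Section 3 states the results, of which Theorem \ref{t3} is the main one. Section 4 evaluates the minimax formula and shows that the interval of \cite{SC} can have coverage tending to zero. Section 5 concludes, and the Appendix contains all proofs.

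\section{Methodology}
We work along a sequence of populations and designs with $n\to\infty$ and suppress its index. A sample $s$ of fixed size $n\ge3$ is drawn from $\{1,\dots,N\}$ with inclusion probabilities $\pi_i>0$. Put
\[
d_i=\frac1{\pi_i},\qquad \tilde d_i=\frac{d_i}{\sum_{j\in s}d_j},\qquad w_i=\frac{nd_i}{N},\qquad \av f=\frac1n\sum_{i=1}^N\pi_if_i .
\]
Then $\av 1=\av w=1$. The loss from unequal weighting of Kish (1992) \cite{Kish} and its population version are
\[
\hat L=n\sum_{i\in s}\tilde d_i^{\,2}-1,\qquad L=\av{(w-1)^2}.
\]
For a symmetric kernel $h$, write $h_{ij}=h(y_i,y_j)$. The parameter $\theta_N$ is the average of $h_{ij}$ over pairs of distinct population units, and $T_n$ is the same average over the sample. With $G_i=\sum_{j\in s\setminus\{i\}}h_{ij}$, the pseudo-values are
\begin{equation}\label{pv}
\hat V_i=nT_n-(n-1)T_{n-1}^{(-i)}=\frac{2G_i-nT_n}{n-2},\qquad i\in s,
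\end{equation}
where $T_{n-1}^{(-i)}$ is computed without unit $i$. Their mean is $T_n$.

\subsection{Weighting before and after jackknifing}
Applying the weights to the data gives the weighted U-statistic
\[
\hat\theta=\sum_{i\ne j\in s}d_id_jh_{ij}\Big/\sum_{i\ne j\in s}d_id_j ,
\]
where sums run over ordered pairs. Applying them to the pseudo-values gives the ratio statistic of \cite{SC},
\begin{equation}\label{jel}
r_{JEL}(\theta)=2n^*\inf\Big\{\sum_{i\in s}\tilde d_i\log\frac{\tilde d_i}{p_i}:\ p_i>0,\ \sum_{i\in s}p_i=1,\ \sum_{i\in s}p_i\hat V_i=\theta\Big\},
\end{equation}
where $n^*$ is an effective sample size. It vanishes at $\hat V_H=\sum_{i\in s}\tilde d_i\hat V_i$.

We allow far more general procedures. For an integer $b\ge0$, let $\tilde V_i=2^{-b}\lfloor2^b\hat V_i\rfloor$ and $\tilde V_H=\sum_{i\in s}\tilde d_i\tilde V_i$. A \emph{$b$-digit estimator} is any function of $s$ and $(\tilde V_i)_{i\in s}$. It may use the whole design and any fixed auxiliary variables, so calibration and regression adjustments are included. Discarding digits shows that a $b$-digit estimator is also a $(b+1)$-digit estimator.

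\subsection{Pseudo-values of the sample variance}
Let $h(x,y)=(x-y)^2/2$, so that $\theta_N$ is the population variance. Put $e_i=y_i-\bar y$, where $\bar y$ is the unweighted sample mean, and $\Delta=\sum_{i\in s}\tilde d_ie_i$. Direct calculation gives
\begin{equation}\label{var}
\hat V_i=\frac{ne_i^2-T_n}{n-2},\qquad
\hat\theta=\frac{n}{n-1-\hat L}\Big(\sum_{i\in s}\tilde d_ie_i^2-\Delta^2\Big).
\end{equation}
Thus $\hat V_H$ exceeds $\hat\theta$ by about $\Delta^2$. The pseudo-values give the numbers $|e_i|$, whereas $\Delta^2$ also depends on the signs of the $e_i$. Since $\sum_{i\in s}e_i=0$, the true signs split the $|e_i|$ into two groups with equal sums. This suggests the definitions
\begin{equation}\label{search}
\begin{gathered}
\tilde r_i=\Big[\frac{n-2}{n}\tilde V_i+\frac1{n^2}\sum_{j\in s}\tilde V_j\Big]_+^{1/2},\\
\tilde\Delta=\max\Big\{\Big|\sum_{i\in s}\tilde d_i\xi_i\tilde r_i\Big|:\ \xi\in\{-1,1\}^s,\ \Big|\sum_{i\in s}\xi_i\tilde r_i\Big|\le n^32^{-b}\Big\},
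\end{gathered}
\end{equation}
with $\max\emptyset=0$.

False sign vectors may also satisfy the constraint in (\ref{search}). To measure their effect, let $J(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$ and, for $0\le\gamma\le1$, define
\begin{equation}\label{Gamma}
\Gamma(\gamma)=\max\big\{\av{w\eta}:\ \eta\in[-1,1]^N,\ \av\eta=0,\ \av{J(\eta)}\le\gamma\log2\big\}.
\end{equation}
For $b<n$ and a fixed $\varepsilon>0$, our estimator is
\begin{equation}\label{est}
\tilde\theta_\varepsilon=\begin{cases}
\tilde V_H-\tilde\Delta^2,&\text{if }\tilde\Delta>(1+4\varepsilon)\Gamma(1-b/n),\\
\tilde V_H-\tilde\Delta^2/2,&\text{otherwise.}
\end{cases}
\end{equation}

\section{Main results}
We first consider rules that must work for every kernel, and then rules that may use the form of the kernel. Throughout, $C_0\ge1$ is a constant.

\subsection{Weighting without knowledge of the kernel}
We need one condition.

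\medskip
\noindent{\bf (C1)}\quad $C_0^{-1}\le w_i\le C_0$ for all $i$.
\medskip

Fix the sample. Let $\mathcal H$ be the set of symmetric arrays $(h_{ij})_{i\ne j\in s}$ for which $\|h\|^2=\{n(n-1)\}^{-1}\sum_{i\ne j}h_{ij}^2\le1$.

\begin{thm}\label{t1}
Under {\rm(C1)}, uniformly in $s$,
\[
\sup_{h\in\mathcal H}|\hat V_H-\hat\theta|=\hat L+O(n^{-1}),\qquad
\inf_F\sup_{h\in\mathcal H}\big|F\{(\hat V_i)_{i\in s}\}-\hat\theta\big|=\hat L+O(n^{-1}),
\]
where $F$ ranges over all real functions and may depend on the weights.
\end{thm}

So the estimator of \cite{SC} is asymptotically the best general-purpose rule, but its worst error vanishes only if the weights become equal in the sense that $\hat L\to0$.

\subsection{Weighting with knowledge of the kernel}
For the first example of \cite{SC}, the probability weighted moment, nothing is lost. Order the sample so that $\hat V_{(1)}\le\dots\le\hat V_{(n)}$, and let $A_l$ consist of the first $l$ units. Put $\psi(A)=0$ if $|A|\le1$, and otherwise
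\[
\psi(A)=\frac{n-2}{|A|-1}\cdot\frac{\sum_{i\ne j\in A}d_id_j}{\sum_{i\ne j\in s}d_id_j}.
\]

\begin{thm}\label{t2}
Let $h(x,y)=\max(x,y)/2$. For every sample and every way of breaking ties,
\begin{equation}\label{pwm}
\hat\theta=\frac12\sum_{l=1}^n\Big\{\frac1{n-1}+\psi(A_l)-\psi(A_{l-1})\Big\}\hat V_{(l)} .
\end{equation}
Under {\rm(C1)}, the same formula applied to the $\tilde V_i$ gives $\hat\theta+O(2^{-b})$.
\end{thm}

The second example, the variance, behaves very differently. For the rest of this section $h(x,y)=(x-y)^2/2$. Writing $V_p$ for the design variance, we add two conditions.

\medskip
\noindent{\bf (C2)}\quad $V_p(\sum_{i\in s}f_i)\le C_0\sum_{i=1}^N\pi_if_i^2$ for all real $f_1,\dots,f_N$.

\noindent{\bf (C3)}\quad $L\ge C_0^{-1}$.
\medskip

By the Sen--Yates--Grundy formula, (C2) holds with constant 2 whenever the joint inclusion probabilities satisfy $\pi_{ij}\le\pi_i\pi_j$. This covers stratified simple random sampling and Rao--Sampford sampling \cite{Sampford}. Condition (C3) says that the weights remain unequal.

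Fix $K\ge3$. Let $\mathcal M_K$ be the class of models in which $y_1,\dots,y_N$ are independent of each other and of $s$, have densities bounded by $K$, and satisfy
\[
E(y_i-\mu)^2\le1,\qquad E(y_i-\mu)^4\le K,\qquad\text{where }\mu=\av{Ey}.
\]
The first bound fixes the unit of measurement. The law of $y_i$ may depend on $i$, and hence on $\pi_i$, in any way, so informative designs are allowed. Probabilities refer jointly to the model and the design.

For fixed $\alpha\in(0,1/2)$, define the minimax half-length
\[
R_n(b)=\inf\Big\{\ell:\ \sup_{\mathcal M_K}P(|\tilde\theta-\hat\theta|>\ell)\le\alpha\ \text{ for some $b$-digit estimator }\tilde\theta\Big\}.
\]
Define $R_n^{pop}(b)$ in the same way with $\theta_N$ in place of $\hat\theta$.

\begin{thm}\label{t3}
Assume {\rm(C1)--(C3)}, $b\ge5\log_2n$ and $(n-b)/\log n\to\infty$. Then
\[
1-\frac1{4K^2}\le\liminf_{n\to\infty}\frac{R_n(b)}{\frac12\Gamma(1-b/n)^2}\le\limsup_{n\to\infty}\frac{R_n(b)}{\frac12\Gamma(1-b/n)^2}\le1 .
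\]
If $(n-b)/\sqrt n\to\infty$, the same bounds hold for $R_n^{pop}(b)$.
\end{thm}

The two bounds differ by less than $3\%$ and coincide as $K\to\infty$. The upper bound is attained by (\ref{est}) as $\varepsilon\downarrow0$. The lower bound uses only populations in which each $y_i$ is a mixture of two normal laws. Near the threshold, Lemma \ref{l2} gives
\[
\tfrac12\Gamma(1-b/n)^2\sim(\log2)\,L\,\frac{n-b}{n}\qquad\text{when }n-b=o(n).
\]
Each missing digit therefore costs $(\log 2)L/n$. In particular, $\hat\theta$ can be reproduced to first order somewhat before $b$ reaches $n$.

\begin{cor}\label{c1}
Assume {\rm(C1)--(C3)} and let $b=b_n\ge0$ be any sequence of integers. There are $b$-digit estimators $\tilde\theta$ such that, uniformly over $\mathcal M_K$,

{\rm(a)} $\tilde\theta-\theta_N=o_p(1)$ if and only if $(n-b)_+=o(n)$;

{\rm(b)} $\tilde\theta-\theta_N=O_p(n^{-1/2})$ if and only if $(n-b)_+=O(\sqrt n)$;

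{\rm(c)} $\tilde\theta-\hat\theta=o_p(n^{-1/2})$ if and only if $(n-b)_+=o(\sqrt n)$.
\end{cor}

At ordinary precision, a closed formula does as well as the search over signs.

\begin{cor}\label{c2}
Assume {\rm(C1)--(C3)} and $5\log_2n\le b=o(n)$. Then $\Gamma(1-b/n)\sim\Gamma(1)=\min_c\av{|w-c|}$, and the upper bound of Theorem \ref{t3} is attained by
\[
\tilde V_H-\frac12\Big(\min_c\sum_{i\in s}|\tilde d_i-c|\,\tilde r_i\Big)^2 .
\]
\end{cor}

\section{Examples}
Both examples are analytical calculations. Take any design satisfying (C2) in which $w_i=3/2$ for three quarters of the population and $w_i=1/2$ for the rest. Each group supplies half of the sample on average, and $L=1/4$. The parameter is the variance.

\begin{ex}
Let $y_i$ be uniform on $[-1,1]$ in the first group and on $[1/2,3/2]$ in the second. By Lemma \ref{l1}, each of $\theta_N$, $\hat\theta$ and even $T_n$ converges in probability to $11/24$. However, $\Delta\to-1/4$, so $\hat V_H\to11/24+1/16$.

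The pseudo-values are bounded. Hence any $p$ admissible in (\ref{jel}) at $\theta=\theta_N$ stays at a positive total variation distance from $\tilde d$. By Pinsker's inequality there is a $c>0$ such that $P\{r_{JEL}(\theta_N)\ge cn^*\}\to1$. The interval calibrated by $\chi_1^2$ thus has coverage tending to zero whenever $n^*\to\infty$. The chi-square argument in \cite{SC} treats the pseudo-values as fixed population values and so omits $\Delta^2$. Corollary \ref{c1} shows that, at ordinary precision, no other use of the pseudo-values repairs this uniformly over $\mathcal M_K$.
\end{ex}

\begin{ex}
By convexity, a maximizer in (\ref{Gamma}) can be taken constant on each group. It follows that $\frac12\Gamma(1-b/n)^2=x^2/8$, where $x\in[0,1]$ solves $J(x)=(1-b/n)\log2$. Table \ref{tab} lists some values. With $n=10{,}000$, the sample size in the application of \cite{SC}, the column $b/n=0.5$ corresponds to about $1{,}500$ decimal digits per pseudo-value. The limiting error there is still $61\%$ of its value at ordinary precision.
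\end{ex}

\begin{table}[htbp]
\centering
\caption{The limiting minimax half-length relative to its value when $b=o(n)$.}\label{tab}
\medskip
\begin{tabular}{ccccccc}\hline
$b/n$&0&0.25&0.5&0.75&0.9&1\\ \hline
$x^2$&1&0.84&0.61&0.33&0.14&0\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
Whether survey weights can be applied after jackknifing depends on the kernel. For the probability weighted moment, little more than $\frac12\log_2n$ binary digits per pseudo-value reproduce the weighted statistic to first order. For the variance, almost $n$ digits are needed even for consistency. In practice one should therefore weight first, or keep the sign of each residual with its pseudo-value, which by (\ref{var}) is enough.

The estimator (\ref{est}) searches over $2^n$ sign vectors, and we make no claim about polynomial-time procedures near the threshold. The corresponding minimax problems for Gini's mean difference and Kendall's tau remain open.

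\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
Sums without a stated range run over $s$.

\begin{proof}[Proof of Theorem \ref{t1}]
Put $a_i=n\tilde d_i-1$. The $a_i$ are bounded, $\sum a_i=0$ and $\sum a_i^2=n\hat L$. By (\ref{pv}) and the definition of $\hat\theta$,
\[
\hat V_H=T_n+\frac{2\sum a_iG_i}{n(n-2)},\qquad
\hat\theta=\frac{n(n-1)T_n+2\sum a_iG_i+\sum_{i\ne j}a_ia_jh_{ij}}{n(n-1-\hat L)} .
\]
Hence $\hat\theta-\hat V_H=n^{-2}\sum_{i\ne j}a_ia_jh_{ij}+O(n^{-1})$ on $\mathcal H$. By the Cauchy--Schwarz inequality, the first term has modulus at most $\hat L$.

For the lower bound, take
\[
h^0_{ij}=a_ia_j+\frac{a_i^2+a_j^2}{n-2}-\frac{n\hat L}{(n-1)(n-2)} .
\]
Since $\sum a_i^4=O(n\hat L)$, we have $\|h^0\|=\hat L+O(n^{-1})$. If $h^0=0$ there is nothing more to prove. Otherwise, note that all row sums $G_i$ of $h^0$ vanish. Thus all its pseudo-values vanish, and $\sum_{i\ne j}a_ia_jh^0_{ij}=n(n-1)\|h^0\|^2$. The arrays $\pm h^0/\|h^0\|$ therefore have the same pseudo-values, while their values of $\hat\theta$ are $\pm(n-1)\|h^0\|/(n-1-\hat L)$. Every $F$ errs by at least $\|h^0\|$ at one of them.
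\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
First order the units by their $y$-values. Then $2G_{(l)}=(l-1)y_{(l)}+\sum_{j>l}y_{(j)}$, and (\ref{pv}) gives
\[
\hat V_{(l+1)}-\hat V_{(l)}=\frac{l-1}{n-2}\{y_{(l+1)}-y_{(l)}\},\qquad
y_{(n)}=\psi(s)\hat V_{(n)}+\frac{\sum\hat V_i}{n-1}.
\]
In particular, this order also sorts the pseudo-values. For $i\ne j$,
\[
\max(y_i,y_j)=y_{(n)}-\sum_{l=2}^{n-1}1\{i,j\in A_l\}\{y_{(l+1)}-y_{(l)}\}.
\]
Averaging with weights $d_id_j$ yields
\[
2\hat\theta=\frac{\sum\hat V_i}{n-1}+\psi(s)\hat V_{(n)}-\sum_{l=1}^{n-1}\psi(A_l)\{\hat V_{(l+1)}-\hat V_{(l)}\}.
\]
The right side does not depend on how ties are broken, and summation by parts gives (\ref{pwm}).

The same expression defines a continuous, piecewise linear function on $\mathbb R^n$. Let $\Sigma_l=\sum_{i\ne j\in A_l}w_iw_j$. Under (C1), $\Sigma_2=O(1)$, $\Sigma_n\asymp n^2$ and, for $l\ge3$,
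\[
\frac{\Sigma_l}{l-1}-\frac{\Sigma_{l-1}}{l-2}=\frac{\Sigma_l-\Sigma_{l-1}}{l-1}-\frac{\Sigma_{l-1}}{(l-1)(l-2)}=O(1).
\]
So every coefficient in (\ref{pwm}) is $O(n^{-1})$, for every ordering. The function therefore has a bounded Lipschitz constant in the maximum norm.
\end{proof}

From now on $h$ is the variance kernel and (C1)--(C3) hold. Stochastic orders are uniform over $\mathcal M_K$, and ``with high probability'' means with probability tending to one uniformly.

\begin{lem}\label{l1}
If $X_1,\dots,X_N$ are square integrable and independent of each other and of $s$, then $\sum X_i$ has mean $n\av{EX}$ and variance at most $(C_0+1)n\av{EX^2}$.
\end{lem}
\begin{proof}
Condition on the $X_i$. The conditional mean is $\sum_{i=1}^N\pi_iX_i$, whose variance is at most $n\av{EX^2}$. By (C2), the expected conditional variance is at most $C_0n\av{EX^2}$.
\end{proof}

Put $z_i=y_i-\mu$ and $\bar w=n^{-1}\sum w_i$, so that $\tilde d_i=w_i/(n\bar w)$. Lemma \ref{l1} gives
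\begin{equation}\label{basic}
\bar w=1+O_p(n^{-1/2}),\qquad \sum z_i=O_p(\sqrt n),\qquad \sum e_i^2\le\sum z_i^2=O_p(n).
\end{equation}
In particular $T_n$ and $\Delta$ are $O_p(1)$. By (C2) and the moment bounds, $n^{-1}\sum w_iz_i^k-N^{-1}\sum_{i=1}^Nz_i^k=O_p(n^{-1/2})$ for $k=1,2$. With (\ref{var}), these facts show that, for $b\ge5\log_2n$,
\begin{equation}\label{reduce}
\hat\theta=\tilde V_H-\Delta^2+O_p(n^{-1}),\qquad \hat\theta=\theta_N+O_p(n^{-1/2}).
\end{equation}

Let $D$ be a nonempty proper subset of $s$. In $\sum_{i\in D}e_i=\sum(1\{i\in D\}-|D|/n)y_i$, some index $j(D)$ has a coefficient of modulus at least $1/2$. The density bound then gives
\begin{equation}\label{ball}
P\Big(\Big|\sum_{i\in D}e_i\Big|\le x\ \Big|\ s,\ (y_i)_{i\ne j(D)}\Big)\le4Kx,\qquad x>0 .
\end{equation}
Taking singletons shows that $\min_{i\in s}|e_i|\ge n^{-2}$ with high probability.

\begin{lem}\label{l2}
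{\rm(a)} The function $\Gamma$ is nondecreasing and concave, and $L\sqrt\gamma/C_0\le\Gamma(\gamma)\le(2L\gamma\log2)^{1/2}$. If $\gamma\to0$, then $\Gamma(\gamma)^2\sim2L\gamma\log2$.

{\rm(b)} For $\varepsilon>0$ and $0<\gamma\le1$ there are $c\in[0,C_0]$ and $\lambda>0$ such that
\[
\frac{\gamma\log2}{1+\varepsilon}\le\lambda\Gamma(\gamma)\le\frac{\gamma\log2}{\varepsilon},\qquad
\av{\log\cosh\{\lambda(w-c)\}}\le(1+\varepsilon)\lambda\Gamma(\gamma)-\gamma\log2 .
\]
\end{lem}
\begin{proof}
(a) Monotonicity is clear, and concavity follows from the convexity of $J$. The series $J(x)=\sum_{k\ge1}x^{2k}/\{2k(2k-1)\}$ gives $x^2/2\le J(x)\le x^2\log2$. The upper bound follows from $\av{w\eta}=\av{(w-1)\eta}$ and the Cauchy--Schwarz inequality. For the lower bound, take $\eta=\sqrt\gamma(w-1)/C_0$. For fixed $\kappa\in(0,1)$ and small $\gamma$, the vector $\eta=(1-\kappa)(2\gamma\log2/L)^{1/2}(w-1)$ is also feasible, which proves the last claim.

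(b) For $x\ge0$, let $\Phi(x)$ be the maximum of $\av{w\eta}-x\av{J(\eta)}$ over $\eta\in[-1,1]^N$ with $\av\eta=0$. This function is nonnegative and nonincreasing. Since $\eta=0$ is strictly feasible in (\ref{Gamma}), Lagrange duality gives an $x_0\ge0$ with $\Gamma(\gamma)=x_0\gamma\log2+\Phi(x_0)$. Define $1/\lambda=x_0+\varepsilon\Gamma(\gamma)/(\gamma\log2)$. The bounds on $\lambda$ follow, and
\[
\lambda^{-1}\gamma\log2+\Phi(1/\lambda)\le(1+\varepsilon)\Gamma(\gamma).
\]
Choose $c\in[0,C_0]$ with $\av{\tanh\{\lambda(w-c)\}}=0$. The maximum of $ux-J(x)$ over $x\in[-1,1]$ is $\log\cosh u$, attained at $x=\tanh u$. Hence $\lambda\Phi(1/\lambda)=\av{\log\cosh\{\lambda(w-c)\}}$.
\end{proof}

In the next two proofs $t=n-b$, $\gamma=t/n$ and $\Gamma=\Gamma(\gamma)$. By Lemma \ref{l2}, $n\Gamma^2\asymp t$, and by assumption $t/\log n\to\infty$. If $t/\sqrt n\to\infty$, then $\hat\theta-\theta_N=o_p(\Gamma^2)$ by (\ref{reduce}), so both proofs also apply to $R_n^{pop}(b)$.

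\begin{proof}[Proof of the upper bound in Theorem \ref{t3}]
Fix $\varepsilon>0$ and put $\delta=n^32^{-b}\le n^{-2}$. We claim that, with high probability,
\begin{equation}\label{claim}
|\Delta|-\delta\le\tilde\Delta\le\max\{|\Delta|+\delta,\ (1+4\varepsilon)\Gamma\}.
\end{equation}
Assume this for the moment. In the first case of (\ref{est}), $\big|\tilde\Delta-|\Delta|\big|\le\delta$. In the second case, $0\le\Delta^2\le(\tilde\Delta+\delta)^2$ and $\tilde\Delta\le(1+4\varepsilon)\Gamma$. In both cases (\ref{reduce}) gives
\begin{equation}\label{upper}
|\tilde\theta_\varepsilon-\hat\theta|\le\tfrac12(1+4\varepsilon)^2\Gamma^2+O_p(n^{-1}).
\end{equation}
This suffices, since $n^{-1}=o(\Gamma^2)$ and $\varepsilon$ is arbitrary.

We now prove (\ref{claim}). By (\ref{var}), $|\tilde r_i^2-e_i^2|\le2^{-b}$. On the event $\min|e_i|\ge n^{-2}$ this implies $\sum\big|\tilde r_i-|e_i|\big|\le\delta$. The true signs are then admissible in (\ref{search}), which gives the left inequality.

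Any sign vector is obtained by reversing the true signs on some set $D\subset s$. Put $\xi^D_i=-1$ on $D$ and $\xi^D_i=1$ elsewhere. The sets $D=\emptyset$ and $D=s$ contribute at most $|\Delta|+\delta$ to the maximum in (\ref{search}). Any other admissible $D$ satisfies
\[
2\Big|\sum_{i\in D}e_i\Big|=\Big|\sum\xi_i^De_i\Big|\le2\delta
\]
and contributes at most $\delta+|\sum w_i\xi^D_ie_i|/(n\bar w)$. Take $c$ and $\lambda$ from Lemma \ref{l2}(b), and let
\[
A_{D,j}=\sum_{i\in s\setminus\{j\}}(w_i-c)\xi_i^Dz_i .
\]
Since $e_i=z_i-n^{-1}\sum z_l$, for every admissible $D$ and every $j$ we have
\[
\Big|\sum w_i\xi^D_ie_i-A_{D,j}\Big|\le C_0\Big(\max_{i\in s}|z_i|+\Big|\sum z_i\Big|+2\delta\Big).
\]
By (\ref{basic}), the right side is $O_p(\sqrt n)=o_p(n\Gamma)$. It remains to show that, with high probability, no nonempty proper $D$ satisfies both
\begin{equation}\label{bad}
\Big|\sum_{i\in D}e_i\Big|\le\delta\qquad\text{and}\qquad|A_{D,j(D)}|>(1+3\varepsilon)n\Gamma .
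\end{equation}

Let $\Lambda=\sum\log\cosh\{\lambda(w_i-c)z_i\}$, and let $\Lambda_j\le\Lambda$ be this sum without its $j$th term. The map $x\mapsto\log\cosh(u\sqrt x)$ is nondecreasing and concave, and $Ez_i^2\le1$. Jensen's inequality and Lemma \ref{l2}(b) therefore give $E\Lambda\le(1+\varepsilon)n\lambda\Gamma-t\log2$. Since $\log\cosh u\le u^2/2$ and $\lambda^2=O(\gamma)$, Lemma \ref{l1} shows that $\Lambda$ has standard deviation $O(t/\sqrt n)$. Also $n\lambda\Gamma\asymp t$. Hence, with high probability,
\[
\Lambda\le\Lambda^*:=(1+2\varepsilon)n\lambda\Gamma-t\log2 .
\]
We have $\sum_{D\subset s}\exp(\pm\lambda A_{D,j})=2^ne^{\Lambda_j}$. So on the event $\Lambda_j\le\Lambda^*$,
\begin{equation}\label{count}
\#\{D:|A_{D,j}|>(1+3\varepsilon)n\Gamma\}\le2^{n+1}e^{\Lambda^*-(1+3\varepsilon)n\lambda\Gamma}=2^{b+1}e^{-\varepsilon n\lambda\Gamma}.
\end{equation}
Neither $A_{D,j}$ nor $\Lambda_j$ involves $y_j$. Condition on $s$, apply (\ref{ball}) to each $D$, group the sets by the value of $j(D)$, and use (\ref{count}). The probability that $\Lambda\le\Lambda^*$ and some nonempty proper $D$ satisfies (\ref{bad}) is then at most
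\[
4K\delta\cdot n\cdot2^{b+1}e^{-\varepsilon n\lambda\Gamma}=8Kn^4e^{-\varepsilon n\lambda\Gamma}.
\]
This tends to zero because $n\lambda\Gamma/\log n\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{t3}]
We construct two priors on $\mathcal M_K$ that separate $\Delta^2$ but give nearly the same law to the truncated pseudo-values.

\emph{Step 1: the priors.} Put $\sigma=1/(2K)$. Fix $\kappa\in(0,1)$, $a>0$ with $a^2+\sigma^2<1$, and $\varepsilon>0$ with $8\varepsilon<1-2\alpha$. Let $\eta$ be $1-\kappa$ times a maximizer in (\ref{Gamma}), and let $\rho=\av{\eta^2}$. Then
\[
|\eta_i|\le1-\kappa,\qquad\av\eta=0,\qquad\av{w\eta}=(1-\kappa)\Gamma,\qquad\av{J(\eta)}\le(1-\kappa)\gamma\log2 .
\]
Moreover $(1-\kappa)^2\Gamma^2/L\le\rho\le2\gamma\log2$, so $n\rho\asymp t\to\infty$.

For $k=0,1$, define $P_k$ by
\[
y_i=\xi_ix_i,\qquad x_i=a+\frac{U\eta_i}{(1-k\rho)\sqrt{n\rho}}+\sigma g_i,\qquad i=1,\dots,N .
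\]
Here $\xi_i\in\{-1,1\}$ has mean $k\eta_i$, $g_i$ is standard normal, and $U$ is uniform on $[-M,M]$. All these variables and $s$ are independent. The constant $M$ is chosen in Step 2.

Given $U$, the $y_i$ are independent with densities at most $K$. Uniformly in $i$ and $U$, we have $E(x_i\mid U)=a+o(1)$ and $\mu=O(n^{-1/2})$. The second and fourth moments of $y_i-\mu$ thus tend to $a^2+\sigma^2<1$ and $a^4+6a^2\sigma^2+3\sigma^4<3$. So $P_k$ is a mixture of members of $\mathcal M_K$ for large $n$. Applying Lemma \ref{l1}, given $U$, to $\sum w_iy_i$ and $\sum y_i$ yields $\Delta=ka(1-\kappa)\Gamma+O_p(n^{-1/2})$. Therefore
\begin{equation}\label{sep}
\Delta^2=ka^2(1-\kappa)^2\Gamma^2+o_p(\Gamma^2)\qquad\text{under }P_k .
\end{equation}

\emph{Step 2: the direction of $\eta$.} Vectors are now restricted to $s$, the restriction of $\eta$ is written $\eta_s$, and $|\cdot|$ is the Euclidean norm. Let $r_i=\xi_ie_i$. Then $r=x-(\xi\cdot x)\xi/n$, and by (\ref{var})
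\[
\hat V_i=V_i(r):=\frac{nr_i^2-|r|^2/(n-1)}{n-2}.
\]
Define
\[
u=\frac{\eta_s}{|\eta_s|},\qquad\beta=\frac{u\cdot\xi}{\sqrt n},\qquad v=\frac{\xi/\sqrt n-\beta u}{\sqrt{1-\beta^2}},
\]
so that $u$ and $v$ are orthonormal. By Lemma \ref{l1},
\[
|\eta_s|^2=n\rho\{1+o_p(1)\},\qquad\eta_s\cdot\one=O_p(\sqrt{n\rho}),\qquad\xi\cdot\one=O_p(\sqrt n).
\]
Given $s$, the variable $\beta$ has mean $k|\eta_s|/\sqrt n$ and variance at most $1/n$. Since $\rho\le(1-\kappa)^2$, it follows that
\begin{equation}\label{tight}
\beta^2=k\rho+o_p(1),\qquad u\cdot\one=O_p(1),\qquad v\cdot\one=O_p(1).
\end{equation}
We ignore the event, of vanishing probability, on which $u$ or $v$ is undefined.

Let $Z=u\cdot r$ and let $\Pi$ be the orthogonal projection onto $\{u,v\}^\perp$. Because $r\cdot\xi=0$,
\begin{equation}\label{rep}
r=Zu-\frac{\beta Z}{\sqrt{1-\beta^2}}\,v+\Pi(a\one+\sigma g).
\end{equation}
Furthermore,
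\[
Z=(1-\beta^2)\,u\cdot x-\beta\sqrt{1-\beta^2}\,v\cdot x=mU+Z_0,\qquad m=\frac{(1-\beta^2)|\eta_s|}{(1-k\rho)\sqrt{n\rho}},
\]
where $Z_0$ is the value of $Z$ at $U=0$. Both $m$ and $Z_0$ are functions of $(s,\xi,g)$ that do not involve $M$. By (\ref{tight}), $m=1+o_p(1)$ and $Z_0=O_p(1)$.

Given $(s,\xi,g)$, the variable $Z$ is uniform on $[Z_0-mM,Z_0+mM]$. The total variation distance from this law to the uniform law on $[-M,M]$ is at most $\min\{1,|m-1|+|Z_0|/M\}$. Fix $M$ so large that this bound has expectation at most $\varepsilon$, for $k=0,1$ and all large $n$. At a cost of $\varepsilon$ in total variation, we may then take $Z$ in (\ref{rep}) to be uniform on $[-M,M]$ and independent of $(s,\xi,g)$. We do so in Step 3 only.

\emph{Step 3: hiding the signs.} Put $\delta_0=n^{-10}2^{-b}$ and $r^*=r+\sigma\delta_0\zeta v$, where $\zeta$ is uniform on $[-1,1]$ and independent of everything else. By (\ref{rep}),
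\begin{equation}\label{star}
r^*=Zu+a\{\one-(u\cdot\one)u\}+\sigma g^*,\qquad g^*=\Pi g+(\tau+\delta_0\zeta)v,
\end{equation}
where $\tau=-\sigma^{-1}\{\beta Z/\sqrt{1-\beta^2}+a\,v\cdot\one\}$. Let $Q$ be the law that $(s,r^*)$ would have if $g^*$ were standard normal on $u^\perp$ given $(s,Z)$. It does not depend on $k$. We show that the law of $(s,r^*)$ is close to $Q$.

Let $\nu_s$ be the law of $\xi$ given $s$, so that $\log_2\nu_s(\xi)=-n+\sum\log_2(1+k\xi_i\eta_i)$. By Lemma \ref{l1}, the last sum has mean $kn\av{J(\eta)}/\log2\le(1-\kappa)t$ and variance $O(n\rho)=O(t)$. Hence $\nu_s(\xi)\le2^{-b-\kappa t/2}$ with high probability. Together with (\ref{tight}) and $t/\log n\to\infty$, this gives a constant $B_0$ such that
\[
\mathcal E_s=\{\xi:\ \beta^2\le1-\kappa,\ \ |v\cdot\one|\le B_0,\ \ \nu_s(\xi)\le n^{-12}2^{-b}\}
\]
satisfies $P_k(\xi\notin\mathcal E_s)\le\varepsilon$ for large $n$. The samples with $\nu_s(\mathcal E_s)<1/2$ have probability at most $2\varepsilon$. At a further cost of $3\varepsilon$, we discard them and draw $\xi$ from $\nu_s(\cdot\mid\mathcal E_s)$, which is at most $2\nu_s$. Then $|\tau|+1\le B$ for a constant $B$.

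Fix $(s,Z)$ and let $\phi$ be the standard normal density. Given $\xi$, the density of $g^*$ relative to the standard normal law on $u^\perp$ is
\[
f_\xi(g)=\frac{1\{|v\cdot g-\tau|\le\delta_0\}}{2\delta_0\,\phi(v\cdot g)} .
\]
Its average $f$ over $\xi$ satisfies $\int f^2=E\int f_\xi f_{\xi'}$. Here $\xi'$ is an independent copy of $\xi$, with associated $\beta'$ and $v'$, and integrals are taken under that normal law.

Put $\omega=v\cdot v'$. We always have $\int f_\xi f_{\xi'}\le\sup f_\xi\le\{2\delta_0\phi(B)\}^{-1}$. If $|\omega|<1$, the integral is an average over points $(p,q)\in[-B,B]^2$ of the bivariate normal density ratio
\[
(1-\omega^2)^{-1/2}\exp\Big\{\frac{2\omega pq-\omega^2(p^2+q^2)}{2(1-\omega^2)}\Big\}.
\]
Using $2\omega pq\le|\omega|(p^2+q^2)$, we obtain
\begin{equation}\label{mehler}
\int f_\xi f_{\xi'}\le(1-\omega^2)^{-1/2}e^{|\omega|B^2}.
\end{equation}
Fix $\xi$ and divide the possible $\xi'$ into three classes.

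(i) Suppose $\xi'$ lies within distance $1/2$ of the plane spanned by $u$ and $v$. Distinct sign vectors are at least 2 apart, so the projections of these $\xi'$ onto the plane are at least 1 apart. They lie in a disc of radius $\sqrt n$, and comparing areas shows that there are at most $(2\sqrt n+1)^2\le9n$ of them. Their contribution to the expectation is at most $18n\cdot n^{-12}2^{-b}/\{2\delta_0\phi(B)\}=O(n^{-1})$.

(ii) Suppose $\xi'$ is not in class (i) and $|\omega|>n^{-1/8}$. Its squared distance from the plane is $n(1-\beta'^2)(1-\omega^2)>1/4$, so (\ref{mehler}) is at most $2\sqrt n\,e^{B^2}$. On $\mathcal E_s$ we have $|\omega|\le|v\cdot\xi'|/\sqrt{n\kappa}$. Under $\nu_s$, the variable $v\cdot\xi'$ has mean $k\,v\cdot\eta_s=0$ and variance at most 1. By Chebyshev's inequality this class has probability at most $2\kappa^{-1}n^{-3/4}$, so it contributes $O(n^{-1/4})$.

(iii) For all remaining $\xi'$, the bound (\ref{mehler}) is $1+O(n^{-1/8})$.

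Thus $(\int|f-1|)^2\le\int f^2-1=O(n^{-1/8})$, uniformly in $(s,Z)$. Adding the costs, the law of $(s,r^*)$ under the original $P_k$ is within $4\varepsilon+o(1)$ of $Q$ in total variation.

\emph{Step 4: truncation.} We show that, under $P_k$, the numbers $V_i(r)$ and $V_i(r^*)$ have the same truncation for all $i$ with high probability. Since $|r^*-r|\le\delta_0$ and $|r|=O_p(\sqrt n)$, with high probability
\[
\max_{i\in s}|V_i(r^*)-V_i(r)|\le n\delta_0=n^{-9}2^{-b}.
\]
Let $X_i=ne_i/(n-1)$, which is $y_i$ minus the mean of the other sample values. Formula (\ref{var}) can be rewritten as $\hat V_i=X_i^2-T_{n-1}^{(-i)}/(n-1)$. With high probability, $n^{-2}\le|X_i|\le n$ for all $i$.

Condition on $U$, $s$ and $(y_j)_{j\ne i}$. Then $T_{n-1}^{(-i)}$ is fixed, and $X_i^2$ has density at most $Kn^2$ on $[n^{-4},n^2]$. The points of this interval for which $\hat V_i$ lies within $n^{-9}2^{-b}$ of $2^{-b}\mathbb Z$ have Lebesgue measure $O(n^{-7})$. A union bound over $i$ gives a probability $O(n^{-4})$, which proves the assertion. Consequently, the laws of $(s,(\tilde V_i)_{i\in s})$ under $P_0$ and $P_1$ are within $8\varepsilon+o(1)$ in total variation.

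\emph{Step 5: conclusion.} Suppose that $R_n(b)<\frac12a^2(1-\kappa)^3\Gamma^2$ along a subsequence, and let $\tilde\theta$ be a $b$-digit estimator achieving this half-length. Decide for $P_1$ when $\tilde V_H-\tilde\theta>\frac12a^2(1-\kappa)^2\Gamma^2$. By (\ref{reduce}) and (\ref{sep}), each error probability of this test is at most $\alpha+o(1)$. By Step 4, their sum is at least $1-8\varepsilon-o(1)$, which contradicts $8\varepsilon<1-2\alpha$. Letting $\kappa\downarrow0$ and $a^2\uparrow1-1/(4K^2)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
For sufficiency, discard digits so that $n-b$ becomes $t'=\max\{n-b,\lceil n^{1/4}\rceil\}$. In all three cases $t'=o(n)$, so (\ref{upper}) applies and gives $\tilde\theta_\varepsilon-\hat\theta=O_p(t'/n)$. Now use (\ref{reduce}).

For necessity, increase $b$ to $\lceil5\log_2n\rceil$ if it is smaller, which can only help the estimator. If the condition in (a), (b) or (c) fails, there is a subsequence along which, respectively, $t/n$ is bounded away from zero, $t/\sqrt n\to\infty$, or $t/\sqrt n$ is bounded away from zero. Theorem \ref{t3} and Lemma \ref{l2} give $R_n^{pop}(b)\asymp t/n$ in the first two cases and $R_n(b)\asymp t/n$ in the third. Each rules out the stated rate.
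\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
At $\gamma=1$ the entropy constraint in (\ref{Gamma}) always holds, so linear programming duality gives $\Gamma(1)=\min_c\av{|w-c|}$. Let $c^*\in[0,C_0]$ be a minimizer. Concavity and monotonicity give $\gamma\Gamma(1)\le\Gamma(\gamma)\le\Gamma(1)$, which proves the first claim.

Let $\tilde\Gamma=\min_c\sum|\tilde d_i-c|\tilde r_i$. We may restrict $c$ to $[0,\max\tilde d_i]$, where $\sum|\tilde d_i-c|=O(1)$. Since $\Delta=\sum(\tilde d_i-c)e_i$ for every $c$, and $\big|\tilde r_i-|e_i|\big|\le2^{-b/2}$, we have $|\Delta|\le\tilde\Gamma+o(1)$. Taking $c=c^*/(n\bar w)$ and using (\ref{basic}), Lemma \ref{l1} and $E|z_i|\le1$, we get
\[
\tilde\Gamma\le\frac1n\sum|w_i-c^*|\,|z_i|+o_p(1)\le\Gamma(1)+o_p(1).
\]
Hence $|\Delta^2-\tilde\Gamma^2/2|\le\Gamma(1)^2/2+o_p(1)$. As $\Gamma(1)$ is bounded away from zero, the result follows from (\ref{reduce}).
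\end{proof}

\end{document}
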